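# Limits of Combinatorics-Based Controllability Criteria for Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear system on $\mathrm{SO}(n)$ driven by standard basis elements is controllable exactly when an associated graph on $n$ vertices is connected. Cheng, Zhang, and Li proposed carrying this criterion, and its permutation counterpart, to other semisimple groups. In this paper, we establish limits on both extensions for driftless systems. We show that a simple real Lie algebra has a basis indexed by the edges of a complete graph, with generation equivalent to connectivity, if and only if it is $\mathfrak{so}(p,q)$ or $\mathfrak{sp}(2r,\mathbb R)$. The symplectic bases are constructed explicitly. Allowing any connected simple graph adds at most finitely many algebras, all of the form $\mathfrak{sl}(n,\mathbb R)$. We then let each basis element contribute any number of edges. For the root bases of $\mathfrak{sl}(n)$ and $\mathfrak{sp}(2r)$, the least possible numbers of vertices are exactly $2^n-1$ and $3^r+r-1$. Finally, the conjectured criterion by cycles in copies of the Weyl group fails on $\mathrm{SL}(n,\mathbb C)$ for $n=3$ and all even $n\ge4$, whichever permutations are assigned to the root basis.

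**Key words.** Bilinear systems, simple Lie algebras, graph connectivity, symmetric groups, root space decomposition, lower bounds

## 1. Introduction

Rotating bodies, spin systems, and networks with adjustable couplings are all modeled by bilinear systems on Lie groups. Since the work of Brockett, Jurdjevic, and Sussmann [3, 7], their controllability has been decided by the Lie algebra rank condition (LARC). Checking this condition requires iterated brackets, so there is lasting interest in tests that can be read directly from the list of available controls.

Zhang and Li [17] gave such a test on $\mathrm{SO}(n)$ in terms of permutation cycles. Cheng, Zhang, and Li [4] showed that it amounts to connectivity of a graph with one edge for each control, and they proposed two extensions. The first, [4, Theorem 4.6], treats direct sums of Lie algebras under the hypothesis that each summand has a basis with a connectivity criterion. The second, [4, Conjecture 4.2], predicts a cycle criterion for root vectors in a direct sum of copies of the Weyl group. Related criteria use directed graphs on $\mathrm{SL}(n)$ and $\mathrm{GL}^+(n)$ [14, 15], and spectral hypotheses or colored edges on $\mathrm{SU}(n)$ [1, 16]. These works do not address whether a better basis or encoding would make the additional structure unnecessary.

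In this paper, we first determine which simple Lie algebras satisfy the hypothesis of [4, Theorem 4.6], with one edge per basis element. For complete graphs, they are exactly the orthogonal and the split symplectic algebras. For arbitrary connected simple graphs the list is the same, apart from finitely many special linear algebras that we leave undecided (Theorem 3.6). The compact simple case is rigid: only $\mathfrak{so}(n)$ occurs, and for $n\ge5$ only its standard basis, up to scaling and automorphisms (Theorem 3.5). Generation of symplectic algebras by rank-one elements is well known; see [6]. What we add is a full basis of such elements whose generating subsets are precisely the connected graphs.

We next keep the root basis and allow each control to act by any set of edges, or by any permutation. The smallest connectivity criterion then has exactly $2^n-1$ vertices for $\mathfrak{sl}(n)$ and $3^r+r-1$ for $\mathfrak{sp}(2r)$ (Theorem 4.3). Such encodings are monotone projections in the sense of Skyum and Valiant [13], and exponential lower bounds for monotone projections go back to Skyum [12]. Our contribution is the exact value for these control problems. For comparison, Potechin [11] showed that $n^{\Theta(\log n)}$ vertices are needed to express directed reachability when only two marked vertices must be joined. We also disprove [4, Conjecture 4.2] for every assignment of permutations when $n=3$ or $n\ge4$ is even (Theorem 4.6).

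Section 2 collects the Lie theory we need. Section 3 concerns the graph-theoretic method, and Section 4 concerns root bases and the symmetric group method. The special linear case of the classification is proved in the appendix.

## 2. Preliminaries

This section fixes the class of systems and records some facts about large subalgebras. Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$.

### 2.1. The Rank Condition

Let $\mathfrak g$ be the Lie algebra, over $\mathbb F$, of a connected Lie group. We consider

$$\dot X(t)=\Big(\sum_{B\in\Gamma}u_B(t)B\Big)X(t),\qquad X(0)=I,\tag{2.1}$$

where $\Gamma$ is a subset of a fixed basis $\mathcal B$ of $\mathfrak g$, and the inputs are piecewise constant with values in $\mathbb F$. Let $\mathrm{Lie}(\Gamma)$ be the subalgebra generated by $\Gamma$ over $\mathbb F$.

**Theorem 2.1 (LARC).** *The system (2.1) is controllable if and only if $\mathrm{Lie}(\Gamma)=\mathfrak g$.*

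*Proof.* See [7]. ∎

On a compact group, the same holds when one element of $\Gamma$ acts as a drift.

### 2.2. Subalgebras of Small Codimension

We call $\mathfrak g$ *orthogonal* if it is isomorphic to $\mathfrak{so}(p,q)$ for $\mathbb F=\mathbb R$, or to $\mathfrak{so}(n,\mathbb C)$ for $\mathbb F=\mathbb C$. We call it *symplectic* if it is isomorphic to $\mathfrak{sp}(2r,\mathbb F)$. A subalgebra is *nondegenerate* if the Killing form of $\mathfrak g$ is nondegenerate on it. We write $\Omega_{ij}=E_{ij}-E_{ji}$.

**Proposition 2.2.**

(i) *A maximal proper subalgebra of a simple Lie algebra over $\mathbb F$ is parabolic or nondegenerate.*

(ii) *A proper complex subalgebra of $\mathfrak{sl}(n,\mathbb C)$ that is irreducible on $\mathbb C^n$ has dimension at most $n(n+1)/2$.*

*Proof.* A maximal subalgebra is parabolic or reductive in $\mathfrak g$; see [10] and [2, Chapter VIII, §10]. It is its own normalizer, hence algebraic, and reductive algebraic subalgebras are nondegenerate. Part (ii) follows from Dynkin's classification [5]. ∎

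The next lemma is the algebraic form of the classical bound on the dimension of an isometry group [9, Chapter II].

**Lemma 2.3.** *Let $\mathfrak m$ be a nondegenerate subalgebra of codimension $c>0$ in a simple Lie algebra $\mathfrak g$. Then $\dim\mathfrak g\le c(c+1)/2$. If equality holds, then $\mathfrak g$ is orthogonal. If $\mathfrak g$ is also compact, it can be identified with $\mathfrak{so}(c+1)$ so that $\mathfrak m$ is the stabilizer of a vector.*

*Proof.* Write $\mathfrak g=\mathfrak m\oplus\mathfrak p$ with $\mathfrak p=\mathfrak m^\perp$. The kernel of $\mathfrak m\to\mathfrak{so}(\mathfrak p)$ is an ideal of $\mathfrak g$, so it vanishes. This gives the inequality, and equality means $\mathfrak m=\mathfrak{so}(\mathfrak p)$.

Suppose equality holds. For $c=2$ or $c\ge5$, Schur's lemma shows that the equivariant bracket $\Lambda^2\mathfrak p\to\mathfrak g$ is a multiple of the standard map onto $\mathfrak{so}(\mathfrak p)$. The multiple is nonzero because $\mathfrak p$ is not an ideal. Thus $\mathfrak g=\mathfrak{so}(\mathfrak p\oplus\mathbb F)$, and $\mathfrak m$ is the stabilizer of the added vector.

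For $c=3,4$, the dimension of $\mathfrak g$ is $6$ or $10$. So $\mathfrak g$ is $\mathfrak{so}(3,1)$ or has type $B_2$, and it is orthogonal. The only compact pair here is $\mathfrak{so}(4)\subset\mathfrak{so}(5)$, and every faithful five-dimensional real representation of $\mathfrak{so}(4)$ fixes a vector. ∎

## 3. Scope of the Graph-Theoretic Method

In this section, we ask which simple Lie algebras admit a criterion like that for $\mathfrak{so}(n)$ when the basis may be chosen freely. As in [4], graphs have no loops or multiple edges.

**Definition 3.1 (Graphic Basis).** Let $G=(V,E)$ be a connected graph. A basis $\{B_e:e\in E\}$ of $\mathfrak g$ is *graphic on $G$* if, for every $E'\subseteq E$, the set $\{B_e:e\in E'\}$ generates $\mathfrak g$ exactly when $(V,E')$ is connected.

The basis $\{\Omega_{ij}\}$ is graphic on $K_n$ by [4, Theorem 3.18]. So is the basis $\{\Omega_{ij}D\}$ of any orthogonal algebra, where $D$ is a diagonal matrix of signs. Indeed, $[\Omega_{ij}D,\Omega_{jk}D]=\pm\Omega_{ik}D$ for distinct $i,j,k$, and a disconnected graph leaves a coordinate subspace invariant.

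### 3.1. A Connectivity Criterion on the Symplectic Group

Let $N=2r+1\ge3$, $J=\sum_{i<j}\Omega_{ij}$, and $L=\{x\in\mathbb F^N:\sum_i x_i=0\}$. Consider the form $\omega(x,y)=x^\top Jy$ on $L$. In the basis $e_i-e_{i+1}$, its Gram matrix has $1$ on the superdiagonal, $-1$ on the subdiagonal, and $0$ elsewhere. This matrix has even size and determinant $1$, so $\omega$ is symplectic. Define

$$B_{ij}=A_{ij}J\big|_L,\qquad A_{ij}=(e_i-e_j)(e_i-e_j)^\top.\tag{3.1}$$

The $A_{ij}$ are the formation control matrices of [4, Example 3.24].

**Theorem 3.2.** *The operators (3.1) form a basis of $\mathfrak{sp}(L)\cong\mathfrak{sp}(2r,\mathbb F)$. A subset generates this algebra if and only if its graph on $2r+1$ vertices is connected.*

*Proof.* For $a\in L$, put $T_ax=\omega(a,x)a$, so that $B_{ij}=T_{e_i-e_j}$. The map $aa^\top\mapsto T_a$ extends to the usual isomorphism $\mathrm{Sym}^2L\to\mathfrak{sp}(L)$. The $A_{ij}$ are independent, as their off-diagonal entries show, and there are $r(2r+1)$ of them. Hence the $B_{ij}$ form a basis.

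(Sufficiency): Direct computation gives

$$[T_a,T_b]=\omega(a,b)\,(T_{a+b}-T_a-T_b).$$

Take $a=e_i-e_j$ and $b=e_j-e_k$ with distinct indices. Then $\omega(a,b)=J_{ij}+J_{jk}+J_{ki}$ is an odd integer, so $B_{ik}\in\mathrm{Lie}\{B_{ij},B_{jk}\}$. By induction along paths, a connected graph generates every $B_{ij}$.

(Necessity): Suppose the graph has a component with vertex set $S\ne\{1,\dots,N\}$. Every operator in the subset has its image in the hyperplane $\{x\in L:\sum_{i\in S}x_i=0\}$. This hyperplane is therefore invariant, whereas $\mathfrak{sp}(L)$ is irreducible. ∎

*Remark 3.3.* By the correspondence between spanning trees and long cycles [4, Theorem 3.27], the symmetric group method applies as well. The system is controllable exactly when the transpositions of some subset of $\Gamma$ multiply to a $(2r+1)$-cycle.

### 3.2. Rigidity on Compact Simple Groups

Fix a graphic basis on a graph $G$ with $N$ vertices, and identify each edge with its basis element. Let $d(v)$ be the degree of $v$. For $S\subseteq V$, let $e(S)$ count the edges inside $S$, and let $t(S)$ count the edges meeting $S$. Linear independence gives the following rule:

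$$\text{a subspace of }\mathfrak g\text{ containing all but }j\text{ edges has codimension at most }j.\tag{3.2}$$

If the codimension equals $j$, the subspace is the span of the remaining edges.

*Example 3.4.* A graphic basis of $\mathfrak{su}(3)$ would have eight edges, so some vertex $v$ would have degree at most $3$. The edges of $G-v$ would generate a proper subalgebra of codimension at most $3$. Lemma 2.3 rules this out.

In general, let $v$ have minimum degree $\delta$. The edges of $G-v$ lie in a maximal subalgebra of some codimension $c\le\delta$. Therefore

$$\frac{c(c+1)}2\le\frac{\delta(\delta+1)}2\le|E|=\dim\mathfrak g,\tag{3.3}$$

and equality in the second step forces $G=K_{\delta+1}$. This bound runs opposite to the one in Lemma 2.3.

**Theorem 3.5.** *If a compact simple Lie algebra $\mathfrak g$ has a graphic basis on $G$, then $G=K_N$ and $\mathfrak g\cong\mathfrak{so}(N)$. For $N\ge5$, the isomorphism can be chosen so that each $B_{ij}$ is a multiple of $\Omega_{ij}$.*

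*Proof.* All subalgebras of $\mathfrak g$ are nondegenerate, so (3.3) and Lemma 2.3 give the first assertion. They also show that, for every $v$, the span $\mathfrak m_v$ of the edges of $G-v$ is a subalgebra of codimension $N-1$.

Let $N\ge5$. Identify $\mathfrak g$ with $\Lambda^2\mathbb R^N$ so that $\mathfrak m_1$ is the stabilizer of a vector $u_1$. For any plane $\Pi$, with $Y=\Pi^\perp$, we have

$$\mathfrak g=\Lambda^2Y\oplus(\Pi\wedge Y)\oplus\Lambda^2\Pi.\tag{3.4}$$

Since $\dim Y\ge3$, the $\Lambda^2Y$-submodules of the middle summand are the spaces $\Pi'\wedge Y$ with $\Pi'\subseteq\Pi$.

We first show that every $\mathfrak m_w$ is the stabilizer of a vector. For $w\ne1$, the sum $\mathfrak m_1+\mathfrak m_w$ is the hyperplane spanned by all edges except $1w$. Its normal has the form $u_1\wedge y_w$ with $y_w\perp u_1$. These normals are multiples of distinct dual basis vectors, so the $y_w$ form a basis of $u_1^\perp$.

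Take $\Pi=\mathrm{span}(u_1,y_w)$. The algebra $\mathfrak m_1\cap\mathfrak m_w$ preserves the hyperplane, so it annihilates the normal and hence $y_w$. By dimension it equals $\Lambda^2Y$. As $\mathfrak m_w\perp\Lambda^2\Pi$, we obtain $\mathfrak m_w=\Lambda^2Y\oplus(z\wedge Y)$ for some $z\in\Pi$. Thus $\mathfrak m_w$ is the stabilizer of a vector $u_w\in\Pi$, which is not parallel to $u_1$.

It follows that $u_1,\dots,u_N$ is a basis. Let $x_1,\dots,x_N$ be its dual basis. Since $B_{ij}$ annihilates $u_w$ for $w\ne i,j$, it is a multiple of $x_i\wedge x_j$.

It remains to show that the $x_i$ are orthogonal. Apply (3.4) with $Y=\mathrm{span}(x_l:l\ne i,j)$. The algebra $\mathfrak l$ generated by $\Lambda^2Y$ and $B_{ij}$ comes from a disconnected graph, so it is proper. As a $\Lambda^2Y$-module, it contains the components of $B_{ij}$ in the last two summands of (3.4). The component in $\Lambda^2\Pi$ is nonzero, because $x_i,x_j$ project to a basis of $\Pi$.

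Now $\Pi\wedge Y$ is irreducible under $\Lambda^2Y\oplus\Lambda^2\Pi$, and $\mathfrak l$ is proper. So the middle component of $B_{ij}$ vanishes, which means that $x_i,x_j\perp Y$. Since $i,j$ were arbitrary, the $x_i$ are pairwise orthogonal. ∎

For $N=3$ there is no such rigidity, since every basis of $\mathfrak{so}(3)$ is graphic.

### 3.3. Classification for Simple Lie Algebras

In the noncompact case, parabolic subalgebras can satisfy (3.3) strictly. This is what makes Theorem 3.2 possible.

**Theorem 3.6.** *Let $\mathfrak g$ be a simple Lie algebra over $\mathbb F$.*

(i) *The algebra $\mathfrak g$ has a graphic basis on a complete graph if and only if it is orthogonal or symplectic.*

(ii) *If $\mathfrak g$ has a graphic basis on any connected graph, then it is orthogonal, symplectic, or isomorphic to $\mathfrak{sl}(n,\mathbb F)$ with $n<n_0$, where $n_0$ is an absolute constant.*

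*Proof.* Existence was shown above. Suppose that $\mathfrak g$ has a graphic basis and is neither orthogonal nor symplectic. By Proposition 2.2, Lemma 2.3, and (3.3), it has a maximal parabolic subalgebra whose codimension $c$ satisfies $c(c+1)/2\le\dim\mathfrak g$.

These codimensions are the dimensions of the corresponding flag manifolds; see [8] for the real forms and their parabolic subalgebras. They are listed in Table 3.1, where $1\le k\le n/2$ and the subscript $\mathbb R$ marks a complex algebra regarded as real.

| $\mathfrak g$ | $\dim\mathfrak g$ | $c$ | Cases not excluded |
|---|---|---|---|
| $\mathfrak{su}(p,q)$, $n=p+q$ | $n^2-1$ | $k(2n-3k)$ | $n\le4$ |
| $\mathfrak{sl}(n,\mathbb H)$ | $4n^2-1$ | $4k(n-k)$ | $n=2$ |
| $\mathfrak{sp}(p,q)$, $n=p+q$ | $n(2n+1)$ | $k(4n-6k+1)$ | $n=2$ |
| $\mathfrak{so}^*(2n)$ | $n(2n-1)$ | $k(4n-6k-1)$ | $n\le4$ |
| $\mathfrak{sp}(2r,\mathbb C)_{\mathbb R}$, $r\ge2$ | $2r(2r+1)$ | $\ge4r-2$ | none |
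| $\mathfrak{so}(n,\mathbb C)_{\mathbb R}$, $n\ge7$ | $n(n-1)$ | $\ge2n-4$ | none |
| $G_2,F_4,E_6,E_7,E_8$ and their real forms | $14,52,78,133,248$ | $\ge5,15,16,27,57$ | none |
| complex exceptional, regarded as real | twice the above | twice the above | none |

*Table 3.1. Codimensions of maximal parabolic subalgebras.*

By the low-dimensional isomorphisms, every surviving entry is orthogonal except $\mathfrak{su}(2,1)$ and $\mathfrak{su}(3,1)\cong\mathfrak{so}^*(6)$. In these two algebras, the proper parabolic subalgebras are the stabilizers of null lines and have codimension $c=3$ and $c=5$, respectively. By Lemma 2.3, all other maximal subalgebras have larger codimension.

Thus $\delta\ge c$. This forces the degree sequence $(4,3,3,3,3)$ in the first case and $G=K_6$ in the second. In both cases there are adjacent vertices $v,w$ of degree $c$. By (3.2), the spans of $G-v$ and $G-w$ are stabilizers of distinct null lines, and their intersection has codimension $2c-1$. But the group is doubly transitive on null lines, so this codimension must be $2c$, a contradiction.

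The algebras not yet covered are $\mathfrak{sl}(n,\mathbb C)_{\mathbb R}$ with $n\ge3$, and $\mathfrak{sl}(n,\mathbb F)$ with $n\ne2,4$. Proposition A.2 excludes the former. A graphic basis of $\mathfrak{sl}(n,\mathbb R)$ remains graphic after complexification, so Propositions A.4 and A.5 complete (i) and (ii). ∎

*Remark 3.7.* We have not computed $n_0$. We do not know whether $\mathfrak{sl}(n,\mathbb F)$ has a graphic basis on an incomplete graph when $n=3$ or $5\le n<n_0$.

## 4. Combinatorial Criteria for Root Space Decompositions

We now fix the basis and enlarge the class of encodings. A *root basis* consists of a basis of a split Cartan subalgebra and one nonzero vector from each root space.

### 4.1. The Exact Size of a Connectivity Criterion

**Definition 4.1 (Connectivity Model).** A *connectivity model* for $\mathcal B$ assigns to each $B\in\mathcal B$ a set $\tau(B)$ of edges on a finite set $V$, with the following property. A subset $\Gamma$ generates $\mathfrak g$ exactly when $\tau(\Gamma)=\bigcup_{B\in\Gamma}\tau(B)$ has the same components as $\tau(\mathcal B)$. The *rank* of the model is $|V|$ minus the number of these components.

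This includes the disjoint unions of graphs used in [4, Section 4.2]. It also includes criteria based on orbits of permutations. To see this, give a permutation $\pi$ the edges $\{x,\pi x\}$; the components are then the orbits of the generated group. Conversely, $\tau(B)$ can be replaced by a permutation whose cycles are its components.

**Lemma 4.2.** *Let $\mathcal F$ be a family of nongenerating subsets of $\mathcal B$. Suppose every subfamily with at least two members splits into nonempty parts $\mathcal F_0,\mathcal F_1$ such that $(\bigcap\mathcal F_0)\cup(\bigcap\mathcal F_1)$ generates $\mathfrak g$. Then every connectivity model has rank at least $|\mathcal F|$.*

*Proof.* Let $K\subseteq\mathbb R^V$ consist of the functions that are constant on the components of $\tau(\mathcal B)$. For each $\Gamma\in\mathcal F$, choose $f_\Gamma\notin K$ that is constant on the components of $\tau(\Gamma)$. We show that these functions are independent modulo $K$.

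Otherwise, take a relation $\sum c_\Gamma f_\Gamma\in K$ with minimal nonempty support. The support has at least two members, so we may split it as in the hypothesis. The function $g=\sum_{\mathcal F_0}c_\Gamma f_\Gamma$ is constant along the edges of $\tau(\bigcap\mathcal F_0)$. It agrees with $-\sum_{\mathcal F_1}c_\Gamma f_\Gamma$ modulo $K$, so it is also constant along the edges of $\tau(\bigcap\mathcal F_1)$. The union of these two subsets of $\mathcal B$ generates $\mathfrak g$, and hence $g\in K$. This contradicts minimality. ∎

**Theorem 4.3.** *The least rank of a connectivity model for a root basis is $2^n-2$ for $\mathfrak{sl}(n,\mathbb F)$, $n\ge2$, and $3^r+r-2$ for $\mathfrak{sp}(2r,\mathbb F)$, $r\ge1$. The least numbers of vertices are $2^n-1$ and $3^r+r-1$, respectively.*

*Proof.* Index the weights $\varepsilon_a$ of the defining representation by $\{1,\dots,n\}$ or by $\{\pm1,\dots,\pm r\}$, with $\varepsilon_{-a}=-\varepsilon_a$. Let $X_{ab}$ be the basis vector with root $\varepsilon_a-\varepsilon_b$, and associate the arc $a\to b$ with it. In the symplectic case $X_{ab}=X_{-b,-a}$, so this vector also carries the arc $-b\to-a$.

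A subset generates exactly when its digraph is strongly connected (for $\mathfrak{sl}(n)$, see [15, Proposition 2]). Indeed, $[X_{ab},X_{bc}]$ is a nonzero multiple of $X_{ac}$ for $a\ne c$, and the root vectors generate $\mathfrak g$. Conversely, if no arc leaves a nonempty proper index set $S$, the weight vectors outside $S$ span an invariant subspace. Let $\Gamma_S$ be the nongenerating set of all basis elements with no arc leaving $S$.

(The special linear case): Apply Lemma 4.2 to all $2^n-2$ sets $\Gamma_S$. Given at least two sets $S$, choose an index $a$ that lies in some but not all of them, and split accordingly. The vectors $X_{ba}$ belong to every $\Gamma_S$ with $a\in S$. The vectors $X_{ab}$ belong to every $\Gamma_S$ with $a\notin S$. Together they form a strongly connected digraph, which proves the lower bound.

For the upper bound, take a star with one leaf for each $S$. Give each root vector the edges to those leaves $S$ that its arc leaves.

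(The symplectic case): Call a nonempty $S$ *isotropic* if $S\cap(-S)=\emptyset$. Use the $3^r-1$ isotropic sets and the $r-1$ sets $\{\pm j\}$ with $j\ge2$.

Suppose a subfamily of size at least two contains an isotropic set. Then there is an index $a$ for which the condition "$a\in S$ and $-a\notin S$" holds for some but not all members. When it holds, $\Gamma_S$ contains every $X_{ba}$. When it fails, $\Gamma_S$ contains $X_{a,-a}$. The paths $b\to a\to-a\to c$ give strong connectivity.

If the subfamily has no isotropic set, split off one member $\{\pm j\}$. All the other sets $\Gamma_S$ contain $X_{1j}$, and $\Gamma_{\{\pm j\}}\cup\{X_{1j}\}$ is strongly connected. Lemma 4.2 now gives the lower bound.

For the upper bound, note that if no arc leaves $S$, then no arc leaves $S\setminus(-S)$. It therefore suffices to test isotropic sets and sets with $S=-S$. A star with $3^r-1$ leaves tests the former. The graph on $\{1,\dots,r\}$ in which $X_{ab}$ joins $|a|$ to $|b|$, when these differ, tests the latter. Identifying the center of the star with vertex $1$ gives a connected model on $3^r+r-1$ vertices. ∎

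Thus the choice of basis changes the size of the criterion on $\mathrm{Sp}(2r,\mathbb R)$ from $2r+1$ vertices to $3^r+r-1$.

**Corollary 4.4.** *Suppose elements of $(S_n)^h$ are assigned to a root basis of $\mathfrak{sl}(n,\mathbb F)$, $n\ge2$, so that the orbits of the group generated by the images of $\Gamma$ on the $hn$ letters determine controllability. Then $h\ge(2^n-2)/(n-1)>n-1$.*

*Proof.* We compare orbits with those of the full basis. To do so, let $K_\Gamma$ be the space of functions constant on the orbits of $\Gamma$, where "determine" has the meaning of Definition 4.1: $\Gamma$ generates exactly when $K_\Gamma=K_{\mathcal B}$. The assignment is then a connectivity model of rank at most $h(n-1)$, and Theorem 4.3 applies. ∎

### 4.2. Cycles in Copies of the Weyl Group

Corollary 4.4 concerns criteria that compare the orbits of $\Gamma$ with those of $\mathcal B$. The conjecture in [4] uses cycles instead, and it needs a separate argument because a transitive set of permutations need not produce a long cycle.

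Let $\iota:\mathcal B\to(S_n)^h$ be any map on a root basis of $\mathfrak{sl}(n,\mathbb C)$. Call $\Sigma\subseteq\mathcal B$ *full* if, in some ordering, the product of its images is an $n$-cycle in every coordinate. Call $\iota$ a *cycle criterion* if the generating sets are exactly the sets containing a full subset. In that case every minimal generating set is full, and no nongenerating set is full. For this algebra, [4, Conjecture 4.2] asserts a cycle criterion with $h=n-1$.

*Example 4.5.* The map proposed for $n=3$ in [4, Proposition 4.1] sends $E_{13}$ to $((12),(12))$ and $E_{31}$ to $((23),(23))$. This pair is full but generates only a copy of $\mathfrak{sl}(2,\mathbb C)$. The next theorem shows that no other map into $S_3\times S_3$ repairs the statement.

**Theorem 4.6.** *For even $n\ge4$, there is no cycle criterion for any $h$. For $n=3$, a cycle criterion exists if and only if $h\ge3$.*

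*Proof.* Assume a cycle criterion exists with $n\ge3$. Fix a coordinate, let $f(ij)\in\mathbb Z_2$ be the parity assigned there to the arc $i\to j$, and put $a_{ij}=f(ij)+f(ji)$. The parities in any minimal strongly connected digraph sum to $n-1$.

Choose distinct $i,j,k$, and join every other vertex to $i$ by two opposite arcs. We obtain a minimal strongly connected digraph by adding any two sides of the triangle $ijk$ in both directions. Hence $a_{ij}=a_{jk}=a_{ki}$. We may instead add either directed triangle, which gives $a_{ij}+a_{jk}+a_{ki}=0$. Thus every $a_{ij}$ vanishes. A tree with all edges doubled then has even parity, so $n$ is odd. This proves the first assertion.

Now let $n=3$. The minimal generating sets are the two directed triangles and the three *stars*, each consisting of the four arcs at a vertex.

(Sufficiency): In coordinate $v\in\{1,2,3\}$, send arcs out of $v$ to $(12)$, arcs into $v$ to $(23)$, and all other basis elements to the identity. The triangles are full, and so are the stars in the order $vi,iv,vj,jv$. A digraph on three vertices that is not strongly connected has a vertex with no incoming arc or no outgoing arc, and that coordinate cannot produce a $3$-cycle. Repeating coordinates gives every $h\ge3$.

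(Necessity): It suffices to exclude $h=2$. By the parity relations, each coordinate is either *even*, with all six arcs even, or *centered* at a vertex, with exactly the four arcs of its star odd. No set of at most two arcs is full. There are four cases.

*Both coordinates are even.* The images lie in $\mathbb Z_3^2$. No image, and no sum of the images of two distinct arcs, has both entries nonzero. So all images lie on one axis, and no set of arcs is full.

*The first coordinate is centered and the second is even.* Consider the star at the center. Its four transpositions are not all equal, and its four second coordinates have nonzero sum in $\mathbb Z_3$. Two arcs with different transpositions must have opposite second coordinates. So the star cannot be divided into two such pairs. It follows that three arcs share a transposition, and therefore have identical images. One directed triangle uses two of these three arcs. Replacing one of them by the third gives a full set of three arcs that is not a directed triangle, a contradiction.

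*Both coordinates have the same center.* Any two arcs of that star agree in some coordinate. Then all four agree in one coordinate, where their product is the identity. So the star is not full.

*The centers differ, say they are $1$ and $2$.* The arcs $12$ and $21$ are odd in both coordinates, so they agree in one of them, say the first. They differ in the second, since otherwise they could be exchanged in a directed triangle.

Let $a\in\{12,21\}$, and let $(b,c)$ be $(13,23)$ or $(31,32)$. The triple $\{a,b,c\}$ does not generate, and its product is even in both coordinates. For each ordering, one choice of $a$ makes the second coordinate a $3$-cycle. Hence the first coordinate is the identity in every ordering. The even permutation $\iota_1(c)$ therefore commutes with the transposition $\iota_1(b)$. So $\iota_1(c)$ is the identity and $\iota_1(b)=\iota_1(a)$. This holds for both pairs $(b,c)$, so neither directed triangle is full. ∎

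## 5. Summary

In this paper, we measured how far the combinatorial criteria for $\mathrm{SO}(n)$ extend. Among simple Lie algebras, the criterion with one edge of a complete graph per control holds for the orthogonal and split symplectic families and for no others. On compact simple groups, other graphs give nothing new. For the root bases of $\mathfrak{sl}(n)$ and $\mathfrak{sp}(2r)$, connectivity models exist but have exponential size, which we determined exactly. The conjectured Weyl group criterion is false already on $\mathrm{SL}(3,\mathbb C)$. Two questions remain open: the finitely many cases in Remark 3.7, and the existence of a cycle criterion with $h=n-1$ for odd $n\ge5$.

## Appendix A. Graphic Bases of Special Linear Algebras

Let $n\ge3$, and suppose that $\mathfrak{sl}(n,\mathbb C)$, regarded as an algebra over $\mathbb F$, has a graphic basis on $G$. Subspaces of $\mathbb C^n$ are complex. Their stabilizers in $\mathfrak{gl}(n,\mathbb C)$ contain the scalars, so codimensions may be computed there.

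Whenever the edges of $G-v$ preserve a line or a hyperplane, choose one such subspace. Let $P$ be the set of vertices with a chosen line $\ell_v$, and let $Q$ be the set with a chosen hyperplane $H_v$. The automorphism $B\mapsto-B^\top$ interchanges their roles. So statements about the lines also apply to the equations of the hyperplanes.

**Lemma A.1.** *Let $S\subseteq P$ have $k\le n$ vertices.*

(i) *If its lines are minimally dependent, then deleting the edges inside $S$ disconnects $G$, and $e(S)\ge(k-1)(n-k+1)$.*

(ii) *If its lines are independent, then $t(S)\ge k(n-1)$.*

*Proof.* In (i), any $k-1$ of the lines span the same proper subspace, of dimension $k-1$. Every edge with at most one endpoint in $S$ preserves it. These edges do not generate, and (3.2) gives the bound. Part (ii) is (3.2) for the joint stabilizer of the lines. ∎

**Proposition A.2.** *For $n\ge3$, the real algebra $\mathfrak{sl}(n,\mathbb C)_{\mathbb R}$ has no graphic basis.*

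*Proof.* Here $|E|=2n^2-2>\binom{2n}2$, so $N\ge2n+1$. By Lemma 2.3, proper nondegenerate subalgebras have codimension at least $2n$. Maximal parabolic subalgebras are complex and have real codimension $2k(n-k)$. Thus all degrees are at least $2n-2$, and vertices of degree at most $2n-1$ lie in $P\cup Q$.

Two vertices $v,x$ of degree $2n-2$ cannot be adjacent. Otherwise the spans of $G-v$ and $G-x$ would be complex subspaces whose intersection has odd real codimension. The degree sum is

$$(2n+2)(2n-2)=(2n+1)(2n-1)-3.$$

It follows that $N=2n+1$ and that at least three vertices have degree $2n-2$. Each has only two nonneighbors, so there are exactly three, and all other vertices have degree $2n-1$. Hence $G$ is complete multipartite with parts of size at most $3$.

We may assume $|P|\ge n+1$. Deleting the edges inside a set of at most $n$ vertices leaves $G$ connected, because the other vertices meet at least two parts. So any $n$ of the lines are independent.

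Moreover, $\ell_v\not\subseteq H_x$ for $v\in P$ and $x\in Q$. Otherwise the surjection $\mathfrak g\to\mathrm{Hom}(\ell_v,\mathbb C^n/H_x)$ would vanish on every edge except possibly $vx$, although its kernel has real codimension $2$.

Choose $n$ vertices of $P$. Among the other $n+1\ge4$ vertices, choose an edge $e$ and a vertex not on $e$. Then $B_e$ preserves $n$ independent lines and one more line or hyperplane in general position. So $B_e$ is scalar, hence zero, which is impossible. ∎

From now on, $\mathbb F=\mathbb C$ and $n\ge11$ unless stated otherwise. By Proposition 2.2(ii), every proper subalgebra of codimension less than $5n-1$ is reducible. Every edge cut therefore has at least $n-1$ edges, and

$$\sigma(v):=d(v)-(n-1)\ge0.$$

If $\sigma(v)\le n-4$, then $d(v)<2(n-2)$, so $v\in P\cup Q$ and $G-v$ is connected.

The joint stabilizer of a line and any other proper nonzero subspace has codimension at least $2n-3$. Indeed, for a subspace of dimension $k\ge2$ the codimension is at least $k(n-k)+k-1$, and for a second line it is $2n-2$.

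**Lemma A.3.** *If an edge $vx$ lies neither inside $P$ nor inside $Q$, then $\sigma(v)+\sigma(x)\ge n-3$. If also $v\in P$, $x\in Q$, and $\sigma(v),\sigma(x)<n-4$, then the edges of $G-v-x$ preserve a plane containing $\ell_v$ or a hyperplane of $H_x$.*

*Proof.* We may assume $\sigma(v),\sigma(x)\le n-4$, with $v\in P$ and $x\in Q$. The edges of $G-v-x$ together with $vx$ form a disconnected graph that omits fewer than $4n$ edges. So they preserve a proper nonzero subspace $U$. Adding $vx$ to either $G-v$ or $G-x$ gives a connected spanning graph, so $U\ne\ell_v,H_x$.

Put $a=\dim((U+\ell_v)/\ell_v)$ and $b=\dim((H_x+U)/U)$. Then $a,b\ge1$ and $a+b\ge n-2$. All maps that vanish on $\ell_v$ and have image in $H_x$ preserve both of these subspaces. Among such maps, preserving $U$ imposes $ab$ conditions. By (3.2),

$$2n-3+ab\le t(\{v,x\})=2n-3+\sigma(v)+\sigma(x).$$

Since $ab\ge a+b-1\ge n-3$, the first claim follows. Under the additional hypotheses $ab<2(n-4)$, so $a=1$ or $b=1$. Take $U+\ell_v$ or $U\cap H_x$, respectively. ∎

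**Proposition A.4.** *For $n=3$ and all $n\ge5$, the complex algebra $\mathfrak{sl}(n,\mathbb C)$ has no graphic basis on a complete graph.*

*Proof.* The equation $\binom N2=n^2-1$ has no solution for $n=3,5,\dots,10$. For $n\ge11$, it gives $N\ge16$ and $n+3\le N\le(3n-1)/2$. Thus every vertex has $\sigma<n-4$ and lies in $P\cup Q$.

By Lemma A.1, any $n$ of the lines are independent. The joint stabilizer of $n+1$ such lines is zero, while some edge avoids any $n+1$ vertices. So $|P|\le n$, and likewise $|Q|\le n$. We may therefore assume $|Q|\ge8$ and fix $v\in P$. Since $N<2n-3$, rule (3.2) gives the following.

$(*)$ No proper nonzero subspace other than $\ell_v$ is preserved by all but at most one edge of $G-v$.

Choose $x_1,\dots,x_4\in Q$ for which Lemma A.3 gives subspaces $U_1,\dots,U_4$ of the same kind. They are distinct, since a common value $U_i=U_j$ would be preserved by every edge of $G-v$ except possibly $x_ix_j$. The six sums $U_i+U_j$ cannot all be the same proper subspace. Indeed, each edge avoids two of the $x_i$, so this subspace would violate $(*)$.

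Suppose first that the $U_i$ are planes through $\ell_v$. By the last observation, three of them, say $U_1,U_2,U_3$, span a four-dimensional space $W$. Preserving $\ell_v,U_1,U_2,U_3$ imposes $(n-1)+3(n-2)$ conditions. The hyperplanes $H_{x_1},H_{x_2},H_{x_3}$ have independent equations, so preserving them imposes at least $3(n-5)$ conditions on the maps vanishing on $W$. Thus

$$7n-22\le t(\{v,x_1,x_2,x_3\})=4N-10\le6n-12,$$

contrary to $n\ge11$.

Suppose instead that $U_i$ is a hyperplane of $H_{x_i}$. The annihilators $U_i^\perp$ are distinct planes containing four independent equations, so they do not lie in a three-dimensional space. If they met pairwise, they would therefore share a line, and all sums $U_i+U_j$ would be the same hyperplane. So we may assume $U_1^\perp\cap U_2^\perp=0$.

Preserving the two flags $U_i\subset H_{x_i}$, $i=1,2$, imposes $2(2n-3)$ conditions. Preserving $\ell_v$ imposes at least $n-5$ conditions on the maps with image in $U_1\cap U_2$. Hence $5n-11\le t(\{v,x_1,x_2\})=3N-6$, which forces $n\le7$. ∎

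**Proposition A.5.** *For all sufficiently large $n$, the complex algebra $\mathfrak{sl}(n,\mathbb C)$ has no graphic basis.*

*Proof.* All implied constants are absolute. From $\binom N2\ge n^2-1$ we get $N>\sqrt2\,n$. With $s=2n+2-N$,

$$\sum_v\sigma(v)=s(n-1)\le(2-\sqrt2)n^2+O(n),\qquad\sigma(v)\le n+2-s.\tag{A.1}$$

*Step 1: Any $n-3$ or fewer of the lines are independent.* Suppose $S\subseteq P$ is minimally dependent and has size $k\le n-3$. Lemma A.1(i) and $e(S)\le\binom k2$ give $k\ge2(n+1)/3$.

Delete the edges inside $S$. Each resulting component contains a vertex outside $S$, and hence has at least $n$ vertices. So $N\ge2n$ and $s\le2$. Applying Lemma A.1(ii) to $S$ minus one vertex gives

$$e(S)\le\sum_v\sigma(v)+k-1\le2(n-1)+k-1.$$

With Lemma A.1(i), this yields $(k-1)(n-k)\le2(n-1)$. In the present range of $k$, the left side is at least $3(n-4)$, a contradiction.

*Step 2: After possibly interchanging $P$ and $Q$, we have $|P|\ge n-O(1)$.* Let $v$ minimize $\sigma$. Then $\sigma(v)\le s/\sqrt2\le n-4$, so we may assume $v\in P$. If all its neighbors are in $P$, then $|P|\ge n$.

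Otherwise Lemma A.3 and (A.1) give $n-3\le s/\sqrt2+n+2-s$, so $s\le17$. Each neighbor outside $P$ then has $\sigma\ge n-O(1)$, while the sum of all values of $\sigma$ is $O(n)$. There are therefore only $O(1)$ such neighbors.

*Step 3: We have $|P|\le n+O(\sqrt n)$.* Put $k=\min(|P|,n-3)$ and $j=|P|-k$. For every $k$-subset $S$ of $P$, Steps 1 and 2 and Lemma A.1(ii) show that $G-S$ has at most $(n+1-k)(n-1)=O(n)$ edges. For uniformly random $S$, each of the $n^2-1$ edges survives with probability at least $j(j-1)/(|P|(|P|-1))$. Since $|P|\le2n+2$, we obtain $j=O(\sqrt n)$.

*Step 4: Contradiction.* Fix such a set $S$. At least $(\sqrt2-1)n-O(\sqrt n)$ vertices lie outside $P$, and $G-S$ has $O(n)$ edges. So some $x\notin P$ has only $O(1)$ neighbors outside $S$. Then $\sigma(x)=O(1)$, and $x$ has at least $n-O(1)$ neighbors in $S$. By Lemma A.3, each of them has $\sigma\ge n-O(1)$. Hence $\sum_v\sigma(v)\ge n^2-O(n)$, which contradicts (A.1) for large $n$. ∎
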